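\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\hl}{{\rm hl}}
\newcommand{\PHL}{{\rm PHL}}
\newcommand{\E}{{\rm E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Hierarchical likelihood loses the treatment effect\\ in the standard HIV dynamics model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Maximum hierarchical likelihood (h-likelihood) estimators have been proposed for HIV dynamical models with random effects. Their limit is the maximizer of the expected profile h-loglikelihood, and we ask whether this maximizer exists in the standard three-compartment model. We prove that, on any finite schedule of visits, the model approximates every sequence of viral loads if and only if the viral generation time may be arbitrarily short. The approximation uses fast oscillations, and we find its exact polynomial order. One random effect suffices to fit all patients at once. We apply this to viral loads with a known error variance, and to several markers with estimated variances. In both cases, when the viral clearance rate is estimated, the h-likelihood has no maximizer. Along every maximizing sequence the efficacy of the treatment is asymptotically zero or negative, whatever its true value. The failure persists on large compact parameter sets, on which maximum likelihood estimates the efficacy consistently.

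\vspace{2ex}
\noindent Keywords: aliasing, averaging, differential equations, Diophantine approximation, h-likelihood, HIV dynamics models, inconsistency, non-linear mixed effects model.

\section{INTRODUCTION}

The standard model of viral dynamics describes uninfected cells, infected cells and free virus by three ordinary differential equations (ODE); see Nowak and Bangham (1996). Versions of it are fitted to clinical trials as non-linear mixed effects models, mainly to estimate how much a treatment reduces infectivity (Huang, Liu and Wu, 2006; Guedj, Thi\'ebaut and Commenges, 2007). With six rates the model looks parsimonious, and theoretical work on fitting it has concentrated on identifiability (Xia and Moog, 2003; Miao et al., 2011). For an analytic system with $r$ parameters, Sontag (2002) showed that $2r+1$ generic exact measurements separate all the parameter values that can be separated.

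The h-likelihood of Lee and Nelder (1996) replaces integration over the random effects by maximization. Commenges et al.\ (2010) applied it to the standard model with a fixed penalty. They showed that, on a compact parameter set and under a domination condition, the maximum h-likelihood estimator (MHLE) converges to the maximizer $\theta_0^\tau$ of the expected profile h-loglikelihood. For ODE models they proposed to obtain compactness by allowing infinite parameter values. In their simulations the bias was small and a bootstrap removed most of it. Other studies also treat the error of joint maximization as a bias, which can be corrected (Breslow and Lin, 1995) or which vanishes as the number of observations per subject grows (Ning, Hui and Welsh, 2024). These two papers concern generalized linear mixed models. We know of no study of the global shape of the h-likelihood of an HIV model.

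Here we ask whether $\theta_0^\tau$ exists in the standard model, and what global maximization says about the treatment. We treat two settings in which the clearance rate of the virus is estimated. In both, $\theta_0^\tau$ does not exist and maximization removes all benefit of treatment. This holds for every penalty and however many visits are made. The cause is a property of the ODE system which seems to be new: {\em a finite sequence of viral loads can always be fitted, to any accuracy, with an almost inactive drug}. When the generation time of the virus is short, such a drug sets off a fast, weakly damped oscillation. Small changes in one rate then move the phases at the different visits independently. The h-likelihood can thus choose the best phases for each patient at almost no cost in penalty.

Several ingredients are known. The family $t\mapsto\sin\omega t$ has infinite Vapnik--Chervonenkis dimension (Vapnik, 2000), and formulas or differential equations can be designed to fit anything (Rubel, 1981; Piantadosi, 2018). Here both the equations and the visit times are imposed on us. A sinusoid would not do on an equally spaced schedule, and the non-linearity of the system is essential. The virus model has the structure of an SEIR epidemic model (Korobeinikov, 2004), whose reduction to a perturbed conservative oscillator goes back to Schwartz and Smith (1983); the same oscillator occurs in lasers (Oppo and Politi, 1985). Unbounded likelihoods are familiar from normal mixtures (Kiefer and Wolfowitz, 1956), but there the expected criterion is still maximal at the true value. In our case the expected criterion itself is at fault.

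Section 2 sets out the model. Section 3 proves the approximation property and finds its rate. Section 4 draws the consequences for the h-likelihood. Section 5 shows that maximum likelihood recovers the treatment effect on compact sets where the MHLE does not. Section 6 discusses the scope of the results.

\section{THE MODEL AND ITS H-LIKELIHOOD}

\subsection{The system}

For one patient, the concentrations $T$, $T^*$ and $V$ of uninfected cells, infected cells and virus satisfy, for $t\ge0$,
\begin{equation}\label{ode}
T'=\lambda-\gamma e^{\beta}TV-\mu T,\qquad
{T^*}'=\gamma e^{\beta}TV-\delta T^*,\qquad
V'=\pi T^*-cV .
\end{equation}
The six rates are positive; $\mu$, $\delta$ and $c$ are written $\mu_T$, $\mu_{T^*}$ and $\mu_V$ by Commenges et al.\ (2010). The efficacy of the treatment is $1-e^\beta$. Put
$$R_0=\frac{\lambda\gamma\pi}{\mu\delta c},\qquad \nu=\mu(R_0-1),\qquad
k=\Big(\frac1\delta+\frac1c\Big)^{-1},\qquad \rho=\frac{k}{\delta+c}\in(0,\tfrac14].$$
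Thus $R_0$ is the basic reproduction number and $1/k$ is the generation time. An infected patient has $R_0>1$ and starts from the untreated equilibrium
$$T(0)=\lambda/(\mu+\nu),\qquad T^*(0)=\nu T(0)/\delta,\qquad V(0)=\nu/\gamma .$$
In particular $R_0=1+\gamma V(0)/\mu$. The solution is positive. The first equation, and the sum of the first two, give
\begin{equation}\label{cd4}
T\le\lambda/\mu,\qquad T+T^*\le\lambda/\min(\mu,\delta).
\end{equation}
Let $v=V/V(0)$ and $S=e^\beta T/T(0)$. Eliminating $T^*$ we obtain
\begin{equation}\label{red}
\frac\rho k\,v''+v'=k(S-1)v,\qquad S'=(\mu+\nu)e^\beta-(\mu+\nu e^\beta v)S,
\end{equation}
with $v(0)=1$, $v'(0)=0$ and $S(0)=e^\beta$.

\begin{Lemma}\label{slope}
For all $t\ge0$ we have $-2k\le(\log V)'\le k\,(R_0e^\beta-1)_+$.
\end{Lemma}
\pf The function $u=v'/v$ satisfies $u(0)=0$ and $(\rho/k)(u'+u^2)+u=k(S-1)$. By (\ref{cd4}), $0<S\le R_0e^\beta$. If $u=-2k$ then $(\rho/k)u'=kS+k(1-4\rho)>0$. If $u>k(R_0e^\beta-1)_+$ then $u'<0$. So $u$ cannot leave the stated interval. \eop

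\subsection{The observations and the criterion}

The trial has two arms $g=1,2$, with effects $\beta_1$ and $\beta_2$. As in Commenges et al.\ (2010), a patient has random effects $b=(b_\lambda,b_\pi,b_\delta)$, which are added to the logarithms of the population values of $\lambda$, $\pi$ and $\delta$. The visit times $0=t_0<t_1<\dots<t_N$ are arbitrary, with $N\ge2$. We observe the first $M$ of the three markers $\log V$, $(T+T^*)^{1/4}$ and $(T^*)^{1/4}$. Logarithms are natural; another base only rescales the error variance.

Let $\phi^{(m)}\in\RR^{N+1}$ be the model values of marker $m$ at the visits, and $Y^{(m)}$ the measured values. The record of a patient is $Y=(g,Y^{(1)},\dots,Y^{(M)})$. For Gaussian errors and fixed positive $\tau_\lambda,\tau_\pi,\tau_\delta$, its h-loglikelihood is
$$\hl(Y;\theta,b)=-\sum_{m=1}^M\Big\{(N+1)\log\sigma_m+\frac{\|Y^{(m)}-\phi^{(m)}\|^2}{2\sigma_m^2}\Big\}
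-\frac{b_\lambda^2}{2\tau_\lambda^2}-\frac{b_\pi^2}{2\tau_\pi^2}-\frac{b_\delta^2}{2\tau_\delta^2},$$
where $\theta$ collects the fixed parameters to be estimated. We set $\hl=-\infty$ when the patient's $R_0$ is at most $1$, since there is then no virus. For a distribution $P$ of $Y$ define
$$\PHL_P(\theta)=\E_P\,\sup_b\,\hl(Y;\theta,b).$$
If $P$ is the empirical distribution $P_n$ of $n$ patients, this is the profile h-loglikelihood, whose maximizer is the MHLE. If $P$ is the true distribution $P^*$, its maximizer is $\theta_0^\tau$. We treat the two cases together. The function $\PHL_P$ is finite under the assumption:

\medskip\noindent{\bf A1} $\E_P\|Y^{(m)}\|^2<\infty$ for $m=1,\dots,M$.

\section{THE SYSTEM AT SHORT GENERATION TIMES}

In this section $\mu$, $\gamma$ and a constant $a>0$ are fixed. We let $k\to\infty$, with
\begin{equation}\label{weak}
\omega=\sqrt k,\qquad e^\beta=1-a/\omega .
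\end{equation}
By (\ref{red}), the vector $(\log V(t_j))_{0\le j\le N}$ then depends only on $(k,\rho,\nu)$. We write it $\Gamma_{k,\rho}(\nu)$, and study the distance from a point $y\in\RR^{N+1}$ to this curve,
$$d_{k,\rho}(y)=\inf_{\nu>0}\|y-\Gamma_{k,\rho}(\nu)\| .$$

\subsection{Asymptotic form of the viral load}

The limiting motion is the Toda oscillator $\dot x=p$, $\dot p=1-e^x$, which conserves $H=p^2/2+e^x-1-x$. Its orbits are closed curves around the origin. Let $A$ be the area enclosed by an orbit; its period is $dA/dH$, which we write $1/\Omega(A)$. Let $\varphi\in\TT=\RR/\ZZ$ be the fraction of a period elapsed since the orbit crossed $\{x=0,\,p<0\}$. Then $(A,\varphi)$ are analytic coordinates away from the origin, and we write $x=X(A,\varphi)$. The range of $X(A,\cdot)$ is an interval which increases to $\RR$ as $A\to\infty$.

For an oscillator $\ddot x+x=-\alpha_2x^2-\alpha_3x^3-\cdots$, the relative change of frequency at small amplitude $r$ is $(3\alpha_3/8-5\alpha_2^2/12)r^2+o(r^2)$ (Landau and Lifshitz, 1976, section 28). Here $\alpha_2=1/2$ and $\alpha_3=1/6$, so the coefficient is $-1/24$. Therefore
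\begin{equation}\label{twist}
\Omega(A)=\Omega_0-\Omega_1A+o(A)\quad\mbox{as }A\to0,\qquad \Omega_0,\Omega_1>0 .
\end{equation}
Let $A_0=A_0(\nu)$ be the area of the orbit $H=a^2/(2\nu)$, and put
$$\kappa=\mu+(1-\rho)\nu,\qquad A_t=A_0e^{-\kappa t},\qquad
\Psi_t(\nu)=\sqrt\nu\int_0^t\Omega(A_{t'})\,dt' .$$
Since the number of oscillations diverges, first-order averaging does not determine the phase. We use second-order averaging (see Sanders, Verhulst and Murdock, 2007) and give the computation in full.

\begin{Lemma}\label{wkb}
There is a function $\psi_t(\nu)$, independent of $k$ and smooth in $(t,\nu,\rho)\in[0,t_N]\times(0,\infty)\times[0,\frac14]$, such that
$$\log v(t)=X\big(A_t,\ \omega\Psi_t(\nu)+\psi_t(\nu)\big)+O(1/\omega).$$
The error is uniform for $t\in[0,t_N]$, $\rho\in(0,\frac14]$ and $\nu$ in a compact subset of $(0,\infty)$.
\end{Lemma}
\pf Put $\varepsilon=(k\nu)^{-1/2}$, $h=\varepsilon\rho\nu$ and $p_0=a/\sqrt\nu$, so that $e^\beta=1-\varepsilon\nu p_0$. A dot denotes differentiation in $s=t/\varepsilon$. The function
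$$W=v+\frac\rho k\,v'=\frac{\delta V+\pi T^*}{(\delta+c)V(0)}$$
is positive. Define $x=\log W$, $q=v/W$ and $p=(S-1)/(\varepsilon\nu)$. Then (\ref{red}) becomes
\begin{align*}
\dot x&=pq,\\
\dot p&=(1-\varepsilon\nu p_0)(1-qe^x)-\varepsilon\mu p_0-\varepsilon p\,\{\mu+\nu(1-\varepsilon\nu p_0)qe^x\},\\
h\dot q&=1-q-hpq^2,
\end{align*}
with $(x,p,q)=(0,-p_0,1)$ at $s=0$. Thus $(A,\varphi)$ starts at $(A_0,0)$.

Choose a compact interval of $(0,\infty)$ whose interior contains $A_t$ for all $t\le t_N$, $\rho\in[0,\frac14]$ and the values of $\nu$ considered. Let $s^*$ be the smaller of $t_N/\varepsilon$ and the first exit time of $A$ from this interval. We work on $[0,s^*]$, where $x$ and $p$ are bounded. The symbol $\OO_i$ stands for a function whose absolute value has integral $O(\varepsilon^i)$ over $[0,s^*]$. In particular a term $O(\varepsilon^{i+1})$ is $\OO_i$.

{\em Step 1: elimination of $q$.} For small $\varepsilon$, $\dot q$ is positive at $q=1/2$ and negative at $q=2$, so $q$ stays between these values. Hence $h\dot q=1-q+O(h)$, which gives $q=1+O(h)$ and $\dot p=1-e^x+O(\varepsilon)$. Let
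$$Q=1-hp+h^2(2p^2+1-e^x),\qquad \Delta=q-Q .$$
We have $h\dot Q=-h^2(1-e^x)+O(\varepsilon^3)$ and $1-Q-hpQ^2=-h^2(1-e^x)+O(\varepsilon^3)$. Subtracting from the equation for $q$ yields
$$h\dot\Delta=-\{1+hp(q+Q)\}\Delta+O(\varepsilon^3),\qquad\Delta(0)=O(h).$$
So $|\Delta|\le Che^{-s/(2h)}+C\varepsilon^3$, and $\Delta=\OO_2$. Replacing $q$ by $Q$ in the first two equations gives
$$(\dot x,\dot p)=(p,\,1-e^x)+\varepsilon F_1+\varepsilon^2F_2+\OO_2 .$$
The fields $F_1$ and $F_2$ are smooth in $(x,p,\nu)$ and polynomial in $\rho$, and
$$F_1=\big(-\rho\nu p^2,\ \ -\nu p_0(1-e^x)-\mu p_0-\{\mu+(1-\rho)\nu e^x\}p\big).$$

{\em Step 2: the mean damping.} In the coordinates $(A,\varphi)$ the system reads
$$\dot A=\varepsilon f_1+\varepsilon^2f_2+\OO_2,\qquad \dot\varphi=\Omega(A)+\varepsilon f_3+\OO_1,$$
with smooth $f_i$. A bar will denote the mean over $\varphi$. Since $dA/dH$ is the period and the speed along an orbit is $\|\nabla H\|$, $\bar f_1$ is the outward flux of $F_1$ through the orbit. The divergence of $F_1$ is $-\kappa-(1-\rho)\nu\,\partial_xH$. The integral of $\partial_xH$ over the enclosed region is zero, because $H$ is constant on its boundary. Hence $\bar f_1=-\kappa A$.

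{\em Step 3: averaging.} For a smooth $f(A,\varphi)$ let
$$\mathcal Kf(A,\varphi)=\frac1{\Omega(A)}\int_0^\varphi\{\bar f(A)-f(A,\varphi')\}\,d\varphi',$$
which is periodic in $\varphi$ and vanishes at $\varphi=0$. Define
$$u=\mathcal Kf_1,\qquad f_4=f_2+f_1\partial_Au+f_3\partial_\varphi u+\kappa u,\qquad f_5=f_3-\Omega'u,$$
and let $\tilde A=A+\varepsilon u+\varepsilon^2\mathcal Kf_4$ and $\tilde\varphi=\varphi+\varepsilon\mathcal Kf_5$. These variables also start at $(A_0,0)$, and the chain rule gives
$$\frac{d\tilde A}{ds}=-\varepsilon\kappa\tilde A+\varepsilon^2\bar f_4(A)+\OO_2,\qquad
\frac{d\tilde\varphi}{ds}=\Omega(\tilde A)+\varepsilon\bar f_5(A)+\OO_1 .$$
The first equation shows that $\tilde A$ and $A$ equal $A_t+O(\varepsilon)$. So $s^*=t_N/\varepsilon$ for small $\varepsilon$. Inserting this estimate in $\bar f_4(A)$ improves it to
$$\tilde A=A_t+\varepsilon A^{(1)}_t+O(\varepsilon^2),\qquad
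A^{(1)}_t=\int_0^te^{-\kappa(t-t')}\bar f_4(A_{t'})\,dt' .$$
Integrating the second equation we find
$$\varphi=\frac1\varepsilon\int_0^t\Omega(A_{t'})\,dt'+\int_0^t\{\Omega'(A_{t'})A^{(1)}_{t'}+\bar f_5(A_{t'})\}\,dt'+O(\varepsilon).$$
The first term is $\omega\Psi_t$, and the second defines $\psi_t$. Finally $\log v=x+\log q=X(A,\varphi)+O(\varepsilon)$. \eop

\subsection{Approximation of arbitrary viral loads}

Write $\Psi=(\Psi_{t_1},\dots,\Psi_{t_N})$ and similarly $\psi$. The phases at the visits form the vector $\Phi(\nu)=\omega\Psi(\nu)+\psi(\nu)\in\TT^N$. The next lemma shows that they can be moved independently. It needs no arithmetic condition on the visit times, because the frequency drifts as the amplitude decays.

\begin{Lemma}\label{indep}
For each $\rho\in[0,\frac14]$, the components of $\Psi'=d\Psi/d\nu$ are analytic on $(0,\infty)$ and linearly independent over $\RR$.
\end{Lemma}
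\pf Analyticity follows from that of $\Omega$ and $A_0$. Suppose that $l\cdot\Psi(\nu)$ equals a constant $C$, for some non-zero $l\in\RR^N$. The step function $\xi=\sum_jl_j1_{[0,t_j]}$ is not zero. Let $(t_{i-1},t_i)$ be the first interval on which its value $\xi_i$ is not zero. We have
$$\frac C{\sqrt\nu}-\Omega_0\int_0^{t_N}\xi(t)\,dt=\int_0^{t_N}\xi(t)\{\Omega(A_0e^{-\kappa t})-\Omega_0\}\,dt .$$
As $\nu\to\infty$, $A_0=O(1/\nu)$ and $\kappa\ge3\nu/4$. By (\ref{twist}) the right side is equivalent to $-\xi_i\Omega_1A_0e^{-\kappa t_{i-1}}/\kappa$. It is therefore $O(\nu^{-2})$, and non-zero for large $\nu$. The left side cannot have both properties. \eop

Let $U_a$ be the set of $y=(y_0,\dots,y_N)$ such that, with $\nu=\gamma e^{y_0}$, each $y_j-y_0$, $j\ge1$, is interior to the range of $X(A_0e^{-(\mu+\nu)t_j},\cdot)$. These sets are open and increase to $\RR^{N+1}$ as $a\to\infty$. So every compact set lies in some $U_a$.

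\begin{Theorem}\label{dense}
As $k\to\infty$, $d_{k,\rho}(y)\to0$, uniformly for $\rho\in(0,\frac14]$ and $y$ in a compact subset of $U_a$.
\end{Theorem}
\pf It is enough to consider a sequence along which $k\to\infty$ and $\rho$ tends to some $\rho_\infty\in[0,\frac14]$. As $d_{k,\rho}$ is $1$-Lipschitz, it is also enough to prove convergence for a dense set of $y\in U_a$. Below, $\Psi'$ and $A_t$ are evaluated at $\rho_\infty$.

By Lemma \ref{indep}, the components of $\Psi'(\nu_0)$ are rationally independent for all but countably many $\nu_0$. Take $y\in U_a$ such that $\nu_0=\gamma e^{y_0}$ has this property. Since $\kappa\le\mu+\nu_0$, there is $\varphi^*\in\TT^N$ with $X(A_{t_j}(\nu_0),\varphi_j^*)=y_j-y_0$ for $j\ge1$. Given $\eta>0$, Kronecker's theorem provides $z_0$ such that $\{z\Psi'(\nu_0):0\le z\le z_0\}$ is $\eta$-dense in $\TT^N$. Uniformly for these $z$,
$$\Phi(\nu_0+z/\omega)=\Phi(\nu_0)+z\Psi'(\nu_0)+o(1).$$
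Whatever $\Phi(\nu_0)$ is, some $z$ therefore brings the phases within $\eta+o(1)$ of $\varphi^*$. The baseline $\log(\nu/\gamma)$ and the areas change only by $o(1)$. Lemma \ref{wkb} gives $\limsup d_{k,\rho}(y)\le C\eta$, with $C$ independent of $\eta$. \eop

\begin{Corollary}\label{iff}
Fix $\lambda$, $\mu$ and $\gamma$. Let $(\delta,c)$ range over a set $\mathcal D$, and let $\pi$ and $\beta<0$ be free, subject to $R_0>1$. The vectors $(\log V(t_j))_{0\le j\le N}$ are dense in $\RR^{N+1}$ if and only if $\inf_{\mathcal D}(1/\delta+1/c)=0$.
\end{Corollary}
\pf Varying $\pi$ gives every $\nu>0$, so the condition is sufficient by Theorem \ref{dense}. If $k\le k_0$ on $\mathcal D$, Lemma \ref{slope} gives $\log V(t_1)-\log V(0)\ge-2k_0t_1$. \eop

This is compatible with the theorem of Sontag (2002), but it shows that identification from finitely many viral loads is nowhere stable. The values produced by any parameter are limits of values produced with $\beta\to0$.

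\subsection{The rate of approximation}

Over a bounded range of baselines the curve $\Gamma_{k,\rho}$ is close to a curve of length $O(\omega)$. Such a curve cannot pass much closer than $\omega^{-1/N}$ to a typical point of $\RR^{N+1}$. We show that the HIV model attains this limit.

We use the following consequence of Theorem A of Kleinbock and Margulis (1998). Let $u_1,\dots,u_d$ be analytic on an interval, with $1,u_1,\dots,u_d$ linearly independent over $\RR$, and let $\eta>0$. Then for almost every $\nu$ the inequality $|l_0+\sum_jl_ju_j(\nu)|<\|l\|^{-d-\eta}$ has finitely many solutions $l\in\ZZ^{d+1}$.

\begin{Theorem}\label{rate}
Fix $\rho$. Let $y$ be a random vector with a density on $U_a$, and let $\omega=\sqrt k$ be independent of $y$ and uniform on $[L,2L]$. Then, as $L\to\infty$,
$$\frac{\log d_{k,\rho}(y)}{\log k}\longrightarrow-\frac1{2N}\quad\mbox{in probability.}$$
\end{Theorem}
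\pf We may assume that $\gamma e^{y_0}$ stays in a compact subset of the interior of a compact interval $I\subset(0,\infty)$. Fix $\eta\in(0,\frac12)$. Lebesgue measure is written $|\cdot|$.

{\em Lower bound.} Let $r=L^{-1/N-\eta}$, so that $r\ge1/L$. The leading term of Lemma \ref{wkb} traces a curve of length $O(L)$ as $\nu$ runs through $I$. If $d_{k,\rho}(y)<r$, then $y$ is within $Cr$ of this curve. Such points have volume $O(Lr^N)$, which tends to zero.

{\em Upper bound.} Now let $r=L^{-1/(N+3\eta)}$. Let $\mathcal B_\omega$ be the set of $(\nu_0,\varphi)\in I\times\TT^N$ for which no $\nu\in I$ satisfies both $|\nu-\nu_0|\le r$ and ${\rm dist}(\Phi(\nu),\varphi)\le r$. The map
$$(\nu_0,\varphi)\mapsto y,\qquad y_0=\log(\nu_0/\gamma),\quad y_j=y_0+X(A_{t_j}(\nu_0),\varphi_j),$$
is Lipschitz between spaces of equal dimension, and its image contains all the $y$ considered. Outside the image of $\mathcal B_\omega$ we have $d_{k,\rho}(y)\le Cr$, by Lemma \ref{wkb}. As $y$ has a density and $\eta$ is arbitrary, it suffices to show that the mean of $|\mathcal B_\omega|$ over $\omega$ tends to zero.

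For integers $i\ge1$ let
$$G_i=\{\nu\in I:\ |l\cdot\Psi'(\nu)|\ge i^{-1}\|l\|^{-(N-1+\eta)}\mbox{ for all non-zero }l\in\ZZ^N\}.$$
By Lemma \ref{indep}, the Kleinbock--Margulis theorem applies to the ratios $\Psi'_{t_j}/\Psi'_{t_1}$, $j\ge2$, between the zeros of $\Psi'_{t_1}$. Also each $l\cdot\Psi'$ has finitely many zeros in $I$. So $\bigcup_iG_i$ has full measure, and almost every $\nu_0\in I$ is a density point of some $G_i$. Fix such a $\nu_0$. By dominated convergence it suffices to show that the section of $\mathcal B_\omega$ at $\nu_0$ has mean measure tending to zero.

Put $B=G_i\cap[\nu_0-r,\nu_0+r]$, so that $|B|\ge r$ for large $L$. Rescaling a smooth bump gives a probability density $\zeta$ on $\TT^N$, supported within distance $r$ of $0$, with $|\hat\zeta(l)|\le C(1+r\|l\|)^{-N}$. The function
$$Z(\varphi)=\frac1{|B|}\int_B\zeta(\Phi(\nu)-\varphi)\,d\nu$$
vanishes on the section. Writing $\chi$ for the standard character of $\TT$, the measure of the section is thus at most
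\begin{equation}\label{pars}
\int_{\TT^N}(Z-1)^2\,d\varphi=\frac1{|B|^2}\sum_{l\ne0}|\hat\zeta(l)|^2\,\Big|\int_B\chi(l\cdot\Phi(\nu))\,d\nu\Big|^2 .
\end{equation}

Fix $l\ne0$ and let $f=l\cdot\Psi$. Take an integrable $w\ge0$ with $w\ge1$ on $[1,2]$ and $\hat w$ supported in $[-1,1]$; a multiple of a translated Fej\'er kernel will do. Integrating against $w(\omega/L)\,d\omega/L$ and expanding the square, we get
$$\frac1L\int_L^{2L}\Big|\int_B\chi(l\cdot\Phi)\,d\nu\Big|^2d\omega\le C\,\big|\{(\nu,\nu')\in B^2:|f(\nu)-f(\nu')|\le1/L\}\big| .$$
The number of zeros of $f'$ in $I$ is bounded independently of $l$, by Lemma \ref{indep}, Hurwitz's theorem and compactness of the unit sphere. By symmetry we may count only pairs with $|f'(\nu')|\ge|f'(\nu)|$, at the cost of a factor $2$. For a given $\nu$, such $\nu'$ have measure at most $2/(L|f'(\nu)|)$ in each interval on which $f$ is monotone. The mean of (\ref{pars}) is therefore at most
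\begin{equation}\label{sum}
\frac C{L|B|^2}\int_B\ \sum_{l\ne0}\frac{(1+r\|l\|)^{-2N}}{|l\cdot\Psi'(\nu)|}\,d\nu .
\end{equation}
For $\nu\in G_i$, the numbers $l\cdot\Psi'(\nu)$ with $\|l\|\le\Lambda$, zero included, are at least $i^{-1}(2\Lambda)^{-(N-1+\eta)}$ apart. There are $O(\Lambda^N)$ of them. Comparison with the harmonic series gives
$$\sum_{0<\|l\|\le\Lambda}|l\cdot\Psi'(\nu)|^{-1}\le C\Lambda^{N-1+2\eta}.$$
Using this with $\Lambda=1/r,\,2/r,\,4/r,\dots$ bounds the series in (\ref{sum}) by $Cr^{-(N-1+2\eta)}$. So (\ref{sum}) is at most $CL^{-1}r^{-N-2\eta}=Cr^\eta$, which tends to zero. \eop

\section{THE MAXIMUM OF THE H-LIKELIHOOD}

\subsection{Fitting all patients at once}

Given $\lambda$, $\mu$ and $\gamma$, consider the population values
\begin{equation}\label{family}
\delta=c=2k,\qquad \pi=\frac{\mu\delta c}{\lambda\gamma},\qquad e^{\beta_1}=e^{\beta_2}=1-\frac a{\sqrt k},
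\end{equation}
with $k>\max(a^2,\mu)$. A patient with $b=(0,b_\pi,0)$ has $\nu=\mu(e^{b_\pi}-1)$. This one random effect therefore moves the patient along the whole curve $\Gamma_{k,1/4}$.

\begin{Lemma}\label{all}
Assume A1, and fix $\lambda$, $\mu$, $\gamma$ and $\eta>0$. There are $a$, $k$ and a measurable function $b_\pi(Y)$ such that, with (\ref{family}) and $b=(0,b_\pi(Y),0)$,
$$\E_P\|Y^{(1)}-\phi^{(1)}\|^2\le\eta,\qquad
0<b_\pi(Y)\le\log\Big(1+\frac\gamma\mu\,e^{|Y_0^{(1)}|+1}\Big),\qquad T+T^*\le\frac\lambda\mu .$$
\end{Lemma}
\pf Choose a closed ball $K$ centred at $0$ such that the integral of $(\|Y^{(1)}\|+1)^2$ over $\{Y^{(1)}\notin K\}$ is at most $\eta/2$. Choose $a$ with $K\subset U_a$. By Theorem \ref{dense}, choose $k$ with $d_{k,1/4}^2<\min(1,\eta/2)$ on $K$. By compactness, finitely many values of $\nu$ achieve this accuracy for all points of $K$. Give a patient the first value that approximates $Y^{(1)}$ if $Y^{(1)}\in K$, and the first that approximates $0$ otherwise. This proves the first bound. In both cases $\log V(0)\le|Y_0^{(1)}|+1$, and $e^{b_\pi}=1+\gamma V(0)/\mu$ gives the second. The third is (\ref{cd4}). \eop

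\subsection{Viral load with a known error variance}\label{known}

Here $M=1$, $\sigma_1$ is fixed, and $\theta$ consists of the six rates, $\beta_1$ and $\beta_2$. We drop the constant $(N+1)\log\sigma_1$, so that $\hl\le0$. We add the assumption:

\medskip\noindent{\bf A2} Under $P$ the baseline $Y_0^{(1)}$ is not constant, and in each arm there is positive probability that $Y_{j+1}^{(1)}>Y_j^{(1)}$ for some $j$.

\medskip\noindent A data set satisfies A2 as soon as two baselines differ and one measured rise occurs in each arm.

\begin{Theorem}\label{one}
Under A1 and A2, for any penalty, the supremum of $\PHL_P$ is $0$ and is not attained. Along every sequence with $\PHL_P(\theta)\to0$, the population value of $R_0$ tends to $1$ and
$$\liminf\beta_g\ge0,\qquad g=1,2 .$$
If the constraints $\beta_g\le0$ are imposed, the supremum is unchanged, and every such sequence has $\beta_g\to0$ and $k\to\infty$.
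\end{Theorem}
\pf Apply Lemma \ref{all} with $\eta\to0$ and $\gamma\to0$. The expected penalty tends to zero by dominated convergence. So the supremum is $0$, and it is approached with $\beta_g<0$.

Fix an arm $g$. By A2 there are compact sets of records $K$ and $\tilde K$, of positive probability, with the following properties. The records of $K$ belong to arm $g$ and all show a rise between the same two consecutive visits. The sets $K$ and $\tilde K$ have no baseline value in common. Consider any sequence of $\theta$, $Y\in K$ and $\tilde Y\in\tilde K$ such that
\begin{equation}\label{two}
\sup_b\hl(Y;\theta,b)\to0,\qquad\sup_b\hl(\tilde Y;\theta,b)\to0 .
\end{equation}
Since $\hl\le0$, such $Y$ and $\tilde Y$ exist whenever $\PHL_P(\theta)\to0$.

By (\ref{two}), both records can be fitted with random effects and residuals tending to zero. Let $V$, $\tilde V$ be the fitted viral loads and $R$, $\tilde R$ the fitted reproduction numbers. Both $R$ and $\tilde R$ equal the population $R_0$ times $1+o(1)$, so
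$$\frac{|V(0)-\tilde V(0)|}{\mu/\gamma+\tilde V(0)}=\Big|\frac R{\tilde R}-1\Big|\to0 .$$
The two baselines are bounded and stay apart. Hence $\gamma/\mu\to0$, and so $R\to1$ and $R_0\to1$. The convergence $\gamma/\mu\to0$ excludes a constant sequence, so the supremum is not attained.

The rise of $\log V$ between the two visits is eventually bounded below by a positive constant. By Lemma \ref{slope} so is $k(Re^{\beta_g}-1)_+$; here the patient's $k$ may be replaced by the population value, as their ratio tends to $1$. Thus $\beta_g>-\log R$, and $\liminf\beta_g\ge0$. If also $\beta_g\le0$, then $\beta_g\to0$ and $k(R-1)$ is bounded away from zero, which forces $k\to\infty$. \eop

The theorem applies to each data set separately. Under the constraints $\beta_g\le0$, every bootstrap replicate satisfying A2 also yields the limiting estimate $\beta_g=0$, so the replicates reveal no bias.

\subsection{Several markers with estimated error variances}\label{estim}

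Now $M$ is $1$, $2$ or $3$, and $\mu$ and $\gamma$ are fixed. The vector $\theta$ consists of $\lambda$, $\pi$, $\delta$, $c$, $\beta_1$, $\beta_2$ and the $\sigma_m$. For $M=2$ this is the specification used by Commenges et al.\ (2010) for their clinical trial, without censoring and with $c$ estimated. The next assumption holds for $P^*$ when the errors are Gaussian, and it implies A2.

\medskip\noindent{\bf A3} In each arm, $P$ gives positive probability to every non-empty open set of records.

\begin{Theorem}\label{many}
For any penalty the following hold.

(i) Under A1, $\sup_\theta\PHL_P(\theta)=+\infty$. In particular the h-likelihood of every data set is unbounded.

(ii) Under A1 and A3, for all $\beta_0,c_0>0$, $\PHL_P$ is bounded above on each of the sets $\{\beta_g\le-\beta_0\}$ and $\{c\le c_0\}$. So along every sequence with $\PHL_P(\theta)\to\infty$ we have $c\to\infty$ and $\liminf\beta_g\ge0$ for $g=1,2$.

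(iii) Let $n$ be fixed and let each patient's vector $Y^{(1)}$ have a density. For every $\eta>0$, with probability tending to one as $c_0\to\infty$,
$$\sup_{c\le c_0}\PHL_{P_n}(\theta)\ge\Big(\frac{N+1}{2N}-\eta\Big)\log c_0 .$$
\end{Theorem}
\pf (i) Use Lemma \ref{all} with $\sigma_1^2=\eta$ and the other $\sigma_m$ equal to $1$. The expected penalty and the terms of the other markers are bounded independently of $\eta$. So $\PHL_P(\theta)\ge-\frac{N+1}2\log\eta-C$, and we let $\eta\to0$.

(ii) On each of the parameter sets, each marker omits a fixed open set of vectors, whatever $b$ is. If $\beta_g\le-\beta_0$, Lemma \ref{slope} shows that in arm $g$ the vector $\phi^{(1)}$ never lies in
$$\{y:\ 1+\gamma e^{y_0}/\mu<e^{\beta_0},\ y_1>y_0\}.$$
If $c\le c_0$, every patient has $k\le c_0$, and $\phi^{(1)}$ never lies in $\{y:y_1-y_0<-2c_0t_1\}$. The other markers are never negative. Hence there are bounded continuous functions $D_m(Y)\ge0$, not identically zero, such that $\|Y^{(m)}-\phi^{(m)}\|^2\ge D_m(Y)$ for all $b$ and all $\theta$ in the set. Maximizing over the $\sigma_m$ gives, for any $P$,
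\begin{equation}\label{upper}
\PHL_P(\theta)\le-\frac{N+1}2\sum_{m=1}^M\Big\{1+\log\frac{\E_PD_m}{N+1}\Big\}.
\end{equation}
This is finite under A3.

(iii) Choose $a$ so that all $n$ vectors lie in $U_a$ with probability close to one. Use (\ref{family}) with $\sqrt k$ uniform on $[L,2L]$, where $L=(c_0/8)^{1/2}$, so that $c\le c_0$. Let $\sigma_1=c_0^{\eta'-1/(2N)}$, with $\eta'>0$ small. By Theorem \ref{rate}, when the vectors lie in $U_a$ they are all at distance less than $\sigma_1$ from the curve, except with probability tending to zero. The remaining terms are bounded as in (i). This gives $\PHL_{P_n}(\theta)\ge-(N+1)\log\sigma_1-O_p(1)$, and the claim follows. \eop

Part (i) shows that $\theta_0^\tau$ does not exist. It also shows that the domination condition of Commenges et al.\ (2010), which requires $\E_{P^*}\sup_{\theta\in U}\sup_b\hl<\infty$ for small neighbourhoods $U$, fails at some point of any compactification. Their Corollary 1 therefore needs a restriction on the parameter space. Their numerical work fixes $c$ and is not affected by this construction.

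\section{COMPARISON WITH MAXIMUM LIKELIHOOD}

Infinite parameter values are not needed for the failure. One finite point, which does not depend on $n$, is enough.

\begin{Corollary}\label{box}
In the setting of section \ref{known} or \ref{estim}, let the records be independent with a distribution $P^*$ satisfying A1 and A3. For every $\beta_0>0$ there is a point $\theta^\circ$ such that almost surely, for all large $n$,
$$\PHL_{P_n}(\theta)\ge\PHL_{P_n}(\theta^\circ)\quad\mbox{implies}\quad\beta_1,\beta_2>-\beta_0 .$$
In particular the MHLE over any set containing $\theta^\circ$ eventually has $\hat\beta_1,\hat\beta_2>-\beta_0$.
\end{Corollary}
\pf In the setting of section \ref{known}, the proof of Theorem \ref{one} shows that (\ref{two}) is impossible when $\beta_g\le-\beta_0$. So there is $\eta>0$ such that, for each such $\theta$, $\sup_b\hl\le-\eta$ throughout $K$ or throughout $\tilde K$. Thus $\PHL_{P_n}\le-\eta\min\{P_n(K),P_n(\tilde K)\}$ on $\{\beta_g\le-\beta_0\}$. In the setting of section \ref{estim} we use (\ref{upper}) with $P=P_n$. In both cases the bound converges almost surely to a number smaller than $\sup\PHL_{P^*}$. Choose $\theta^\circ$ with $\PHL_{P^*}(\theta^\circ)$ above this number for both arms, and apply the law of large numbers at $\theta^\circ$. \eop

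It remains to check that the data do contain the information that the MHLE loses. Suppose that they come from the mixed model: both arms have positive probability, the errors are independent and Gaussian, and $b$ has independent centred normal components with positive variances, conditioned on the patient being infected. Then A3 holds. So does A1, by Lemma \ref{slope}, (\ref{cd4}) and the square integrability of $\log(R_0-1)$. That random effects can help identification is known (Lavielle and Aarons, 2016); here we use patients with a low baseline.

\begin{Theorem}\label{ml}
In this model, with all rates and variances unknown, the distribution of $(g,Y^{(1)})$ determines $\beta_1$ and $\beta_2$. It determines $c$ unless $\beta_1=\beta_2=0$. The maximum likelihood estimator of $(\beta_1,\beta_2)$ over any compact parameter set containing the true value is consistent.
\end{Theorem}
\pf Fix an arm and write $\beta$ for its effect. By Lemma \ref{slope} and $k\le c$, the law of $\phi^{(1)}$ does not have full support. It is therefore not a convolution with a non-degenerate Gaussian law. Comparing characteristic functions, we see that the law of $Y^{(1)}$ determines $\sigma_1$, and then the law of $\phi^{(1)}$.

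Condition on $V(0)<\eta$ and let $\eta\to0$. Then $\nu\to0$. The law of the patient's $\delta$ tends to a non-degenerate lognormal law, because before any conditioning $(\log R_0,\log\delta)$ is a non-degenerate Gaussian pair. For $\nu=0$, (\ref{red}) gives $S=e^\beta$ and
$$v''+(\delta+c)v'+\delta c(1-e^\beta)v=0,\qquad v(0)=1,\quad v'(0)=0 .$$
By continuous dependence on the parameters, we thus know the law of $(v(t_1),v(t_2))$ for this equation.

Its characteristic roots are real and distinct. The difference of two functions of this form is a combination of at most four real exponentials, so it vanishes identically or has at most three zeros, counted with multiplicity. It has a double zero at $0$. Hence $(v(t_1),v(t_2))$ determines the function $v$. We have $v\equiv1$ exactly when $\beta=0$. Otherwise $v''(0)$ and $v'''(0)$ determine the pair $(\delta+c,\ \delta c(1-e^\beta))$. The support of the law of this pair is the half-line with endpoint $(c,0)$ and slope $c(1-e^\beta)$, which determines $c$ and $\beta$.

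On a compact parameter set the marginal log-density of a record is continuous in the parameters and bounded above. Its expectation at the true value is finite by A1. By Wald's consistency theorem (van der Vaart, 1998, Theorem 5.14), the estimator approaches the set of maximizers of the expected loglikelihood. All these give the true distribution, and hence the true $(\beta_1,\beta_2)$. \eop

Take two effective treatments and $\beta_0<\min_g|\beta_g^*|$. On any compact set containing both $\theta^\circ$ and the true value, maximum likelihood recovers the two efficacies, while the MHLE eventually puts both below $1-e^{-\beta_0}$.

\section{CONCLUSION}

The standard model of HIV dynamics can approximate any finite sequence of viral loads, and it does so exactly when its generation time is allowed to be arbitrarily short. The likelihood averages over the phases of the resulting oscillation, whereas the h-likelihood selects them patient by patient. In the two settings studied, global maximization of the h-likelihood therefore removes the benefit of treatment, although that benefit is identifiable.

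The parameter values involved are not biologically plausible: the generation time of HIV is of the order of days (Perelson et al., 1996). A local algorithm started from reasonable values may never meet them. Our results show that some such biological constraint belongs to the definition of the MHLE. They give a reason for fixing or bounding the clearance rate which is separate from identifiability.

Several points remain open. We have not computed how large a parameter set must be for Corollary \ref{box} to apply to a given trial. The bounds of Theorem \ref{many}(ii) use the tails of the errors and are only qualitative, and they do not show that the MHLE is accurate once $c$ is bounded. Without the constraints $\beta_g\le0$ we exclude a benefit but not an apparent harm. Finally, we have not treated detection limits, or several markers with fixed error variances.

\section*{REFERENCES}
\begingroup
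\small
\setlength{\parindent}{-8mm}
\setlength{\leftskip}{8mm}

\hspace*{-8mm}Breslow, N.E. and Lin, X. (1995) Bias correction in generalised linear mixed models with a single component of dispersion. {\em Biometrika}, {\bf 82}, 81-91.

Commenges, D., Jolly, D., Putter, H. and Thi\'ebaut, R. (2010) Inference in HIV dynamics models via hierarchical likelihood. arXiv:1002.0425.

Guedj, J., Thi\'ebaut, R. and Commenges, D. (2007) Maximum likelihood estimation in dynamical models of HIV. {\em Biometrics}, {\bf 63}, 1198-1206.

Huang, Y., Liu, D. and Wu, H. (2006) Hierarchical Bayesian methods for estimation of parameters in a longitudinal HIV dynamic system. {\em Biometrics}, {\bf 62}, 413-423.

Kiefer, J. and Wolfowitz, J. (1956) Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\em Annals of Mathematical Statistics}, {\bf 27}, 887-906.

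Kleinbock, D.Y. and Margulis, G.A. (1998) Flows on homogeneous spaces and Diophantine approximation on manifolds. {\em Annals of Mathematics}, {\bf 148}, 339-360.

Korobeinikov, A. (2004) Global properties of basic virus dynamics models. {\em Bulletin of Mathematical Biology}, {\bf 66}, 879-883.

Landau, L.D. and Lifshitz, E.M. (1976) {\em Mechanics}, 3rd edition, Pergamon.

Lavielle, M. and Aarons, L. (2016) What do we mean by identifiability in mixed effects models? {\em Journal of Pharmacokinetics and Pharmacodynamics}, {\bf 43}, 111-122.

Lee, Y. and Nelder, J.A. (1996) Hierarchical generalized linear models. {\em Journal of the Royal Statistical Society, Series B}, {\bf 58}, 619-678.

Miao, H., Xia, X., Perelson, A.S. and Wu, H. (2011) On identifiability of nonlinear ODE models and applications in viral dynamics. {\em SIAM Review}, {\bf 53}, 3-39.

Ning, X., Hui, F.K.C. and Welsh, A.H. (2024) Asymptotic results for penalized quasi-likelihood estimation in generalized linear mixed models. arXiv:2405.01026.

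Nowak, M.A. and Bangham, C.R.M. (1996) Population dynamics of immune responses to persistent viruses. {\em Science}, {\bf 272}, 74-79.

Oppo, G.L. and Politi, A. (1985) Toda potential in laser equations. {\em Zeitschrift f\"ur Physik B}, {\bf 59}, 111-115.

Perelson, A.S., Neumann, A.U., Markowitz, M., Leonard, J.M. and Ho, D.D. (1996) HIV-1 dynamics in vivo: virion clearance rate, infected cell life-span, and viral generation time. {\em Science}, {\bf 271}, 1582-1586.

Piantadosi, S.T. (2018) One parameter is always enough. {\em AIP Advances}, {\bf 8}, 095118.

Rubel, L.A. (1981) A universal differential equation. {\em Bulletin of the American Mathematical Society}, {\bf 4}, 345-349.

Sanders, J.A., Verhulst, F. and Murdock, J. (2007) {\em Averaging Methods in Nonlinear Dynamical Systems}, 2nd edition, Springer.

Schwartz, I.B. and Smith, H.L. (1983) Infinite subharmonic bifurcation in an SEIR epidemic model. {\em Journal of Mathematical Biology}, {\bf 18}, 233-253.

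Sontag, E.D. (2002) For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. {\em Journal of Nonlinear Science}, {\bf 12}, 553-583.

van der Vaart, A.W. (1998) {\em Asymptotic Statistics}, Cambridge University Press.

Vapnik, V.N. (2000) {\em The Nature of Statistical Learning Theory}, 2nd edition, Springer.

Xia, X. and Moog, C.H. (2003) Identifiability of nonlinear systems with application to HIV/AIDS models. {\em IEEE Transactions on Automatic Control}, {\bf 48}, 330-336.

\endgroup
\end{document}
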